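# A SHORT PROOF OF THE ERROR BOUNDS FOR COMPRESSIVE SUBSPACE DETECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the task of deciding, from $m$ random linear measurements of a noisy vector in $\mathbb{R}^n$, whether the vector belongs to a given $r$-dimensional subspace. Azizyan and Singh proved that a residual energy test has error probability exponentially small in $m$ once the energy outside the subspace is of order $n$. We derive this theorem, together with their concentration theorem for the noiseless residual, from a single observation: replacing the signal by white Gaussian noise with the same expected energy outside the subspace can only increase the moment generating function of the test statistic. The proof uses one Gaussian integral and the inequalities of Jensen and Markov. It also lowers the constant in the energy condition from $4e+2$ to $e$ and removes three error terms.

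*Index Terms*— subspace detection, compressed sensing, Gaussian comparison

## 1. INTRODUCTION

Let $S$ be a known subspace of $\mathbb{R}^n$, and write $\mathbf{x}_\perp$ for the projection of a signal $\mathbf{x}$ onto $S^\perp$. Compressive subspace detection asks us to decide between

$$\mathcal{H}_0:\ \mathbf{x}_\perp=\mathbf{0}\qquad\text{and}\qquad \mathcal{H}_1:\ \mathbf{x}_\perp\neq\mathbf{0}$$

using a few noisy linear measurements chosen without reference to $S$. A natural statistic is the energy $T$ left in the measurements after the best fit from $S$ has been subtracted. Balzano, Recht and Nowak [2] analyzed it when the measurements are sampled coordinates. Azizyan and Singh [1] analyzed it for Gaussian measurements, and their main result [1, Theorem 2] bounds both error probabilities of the resulting test.

The proof in [1] has two stages. The first writes the noiseless residual as a difference of two energies, factors one of them, and controls the pieces with four tail estimates for random projections, of the form proved by Dasgupta and Gupta [3]. The second conditions on a good measurement matrix and applies tail bounds for the central and noncentral chi-square laws. The projection and chi-square bounds are quoted there without proof.

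The closest later work we know concerns the exact law of the noiseless residual. Pakrooh, Pezeshki, Scharf, Cochran and Howard [4] obtain a beta law in the complex case, stated for Cramér–Rao bounds. Browne and Andrews [5] obtain a chi-square law when the measurements are not whitened. An exact law would shorten the first stage of [1], but one would still have to derive it, bound its tails, and carry out the second stage.

Our argument has one stage. We show that

$$\mathbb{E}\,e^{tT}\le(1-2tv)^{-(m-r)/2},\qquad v=\sigma^2+\frac{\|\mathbf{x}_\perp\|^2}{n-r},\tag{1}$$

whenever $2tv<1$, where $\sigma^2$ is the noise variance. The reason is that the left side is a convex function of $\|\mathbf{x}_\perp\|^2$, and the right side is its average over a Gaussian signal. Since signal and noise enter (1) only through $v$, the same inequality handles noiseless concentration, false alarms and missed detections. We never identify the law of the residual, and we need no prior tail bound.

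Passing from a uniformly distributed object to a Gaussian one by Jensen's inequality is a known device. For $r=0$ and $\sigma=0$, (1) is the folklore comparison between a point on the sphere and a Gaussian vector. Tropp [6] gives a version for convex functions of a random orthonormal frame. Our contribution is to apply the device to the signal energy in the noisy statistic, where it absorbs both the fitted subspace and the noise.

## 2. MEASUREMENT MODEL AND TEST STATISTIC

We use the model of [1]. Let $0<r<m<n$, and let the columns of $\mathbf{U}\in\mathbb{R}^{n\times r}$ be an orthonormal basis of $S$. The signal $\mathbf{x}$ is fixed. The data are $\mathbf{A}$ and $\mathbf{A}(\mathbf{x}+\mathbf{w})$, where $\mathbf{A}\in\mathbb{R}^{m\times n}$ has independent standard normal entries and $\mathbf{w}\sim\mathcal{N}(\mathbf{0},\sigma^2\mathbf{I})$ is independent of $\mathbf{A}$. All norms are Euclidean.

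Put $\mathbf{B}=(\mathbf{A}\mathbf{A}^T)^{-1/2}\mathbf{A}$, and let $\mathbf{P}$ be the orthogonal projection onto the column space of $\mathbf{BU}$. The statistic is

$$T=\|(\mathbf{I}-\mathbf{P})\mathbf{B}(\mathbf{x}+\mathbf{w})\|^2,$$

and the test rejects $\mathcal{H}_0$ when $T$ exceeds a threshold $\eta$. Throughout,

$$k=m-r,\qquad h(a)=\tfrac12(a-1-\log a)\quad(a>0).$$

The function $h$ is positive except at $a=1$.

## 3. MAIN RESULTS

The statements are numbered as in [1], and each implies its counterpart there. We begin with the noiseless residual.

**Theorem 1.** *Let $0<\alpha<1<\beta$. Outside an event of probability at most $e^{-mh(\alpha)}+e^{-mh(\beta)}$,*

$$\frac{\alpha m-r}{n}\,\|\mathbf{x}_\perp\|^2\le\|(\mathbf{I}-\mathbf{P})\mathbf{B}\mathbf{x}\|^2\le\frac{\beta m}{n}\,\|\mathbf{x}_\perp\|^2 .$$

Theorem 1 of [1] has two more parameters $\beta_1,\beta_2>1$. It has $\beta_1\beta_2r$ in place of $r$, and its failure probability is larger by $e^{-mh(\beta_1)}+e^{-rh(\beta_2)}$. It therefore follows for every choice of its parameters.

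**Corollary 1.** *Fix $0<d_1<\alpha<1<d_2$ and set $c_3=\min\{h(\alpha),h(d_2),1/2\}$. If $m\ge r/(\alpha-d_1)$, then outside an event of probability at most $2e^{-c_3m}$,*

$$d_1\frac mn\|\mathbf{x}_\perp\|^2\le\|(\mathbf{I}-\mathbf{P})\mathbf{B}\mathbf{x}\|^2\le d_2\frac mn\|\mathbf{x}_\perp\|^2 .$$

This is immediate from Theorem 1 with $\beta=d_2$, since the hypothesis says that $\alpha m-r\ge d_1m$. Because $m\ge2$, the hypothesis holds under the condition $m\ge c_1r\log m$ of [1], with $c_1=1/((\alpha-d_1)\log2)$. Thus Corollary 1 of [1] holds with $c_2=2$. For example, $(d_1,\alpha,d_2)=(1/4,1/2,2)$ requires only $m\ge4r$ and gives $c_3>0.09$.

We now state the detection theorem.

**Theorem 2.** *Keep the constants and the hypothesis of Corollary 1. Let $\sigma>0$ and $\eta=e\sigma^2(m-r)$. Every $\mathbf{x}\in S$ satisfies*

$$\mathbb{P}(T\ge\eta)\le\exp[-(e-2)(m-r)/2].$$

*Every $\mathbf{x}$ with*

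$$\|\mathbf{x}_\perp\|^2\ge\sigma^2\,\frac{e}{d_1}\Big(1-\frac rm\Big)n\tag{2}$$

*satisfies*

$$\mathbb{P}(T\le\eta)\le e^{-c_3m}.$$

The threshold and the false alarm bound are those of [1, Theorem 2]. That theorem assumes (2) with $4e+2$ in place of $e$, and it bounds the missed detection probability by the larger quantity

$$c_2e^{-c_3m}+e^{-c_5(m-r)},\qquad c_5=\tfrac12\big(e+\log(2e+1)\big).\tag{3}$$

## 4. CONCLUSION

Under both hypotheses, with or without noise, the statistic $T$ obeys the Chernoff bounds of the scaled central chi-square variable $v\chi^2_{m-r}$. This fact accounts for all the performance guarantees in [1]. The information-theoretic lower bound [1, Theorem 3], which shows that energy of order $n$ is necessary for exponentially small error, is a separate result with a proof of a few lines, and we have not revisited it.

## 5. PROOFS

The next two lemmas also allow $r=0$, in which case $S=\{\mathbf{0}\}$ and $\mathbf{P}=\mathbf{0}$. Set $\mathbf{Q}=\mathbf{B}^T(\mathbf{I}-\mathbf{P})\mathbf{B}$. The first lemma records the elementary structure of the model, which is used in [1] as well.

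**Lemma 1.** *Almost surely, $\mathbf{Q}$ is an orthogonal projection of rank $k$ and $T=\|\mathbf{Q}(\mathbf{x}+\mathbf{w})\|^2$. There is a random variable $Z\in[0,1]$ such that, for every fixed $\mathbf{x}$, $\|\mathbf{Q}\mathbf{x}\|^2$ has the law of $\|\mathbf{x}_\perp\|^2Z$.*

*Proof.* The matrix $\mathbf{AU}$ is an $m\times r$ standard Gaussian matrix, so $\mathbf{P}$ has rank $r$ almost surely. The first claim now follows from $\mathbf{BB}^T=\mathbf{I}$.

Since $\mathbf{QU}=\mathbf{0}$, we have $\mathbf{Qx}=\mathbf{Qx}_\perp$. Let $\mathbf{O}$ be orthogonal with $\mathbf{OU}=\mathbf{U}$. Replacing $\mathbf{A}$ by $\mathbf{AO}$ preserves its law and turns $\mathbf{Q}$ into $\mathbf{O}^T\mathbf{QO}$. Hence $Z=\|\mathbf{Qu}\|^2$ has the same law for all unit vectors $\mathbf{u}\in S^\perp$. ∎

**Lemma 2.** *Inequality (1) holds for all $\mathbf{x}$, all $\sigma\ge0$ and all real $t$ with $2tv<1$. Consequently, if $v>0$ and $0<\alpha<1<\beta$, then*

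$$\mathbb{P}\big(T\ge\beta kv\big)\le e^{-kh(\beta)},\tag{4}$$

$$\mathbb{P}\big(T\le(\alpha m-r)v\big)\le e^{-mh(\alpha)}.\tag{5}$$

*Proof.* Let $\gamma=1-2t\sigma^2$, which is positive since $\sigma^2\le v$. Integrating over $\mathbf{w}$ gives the standard formula

$$\mathbb{E}\big[e^{t\|\mathbf{Q}(\mathbf{x}+\mathbf{w})\|^2}\,\big|\,\mathbf{A}\big]=\gamma^{-k/2}\,e^{t\|\mathbf{Qx}\|^2/\gamma}.\tag{6}$$

Indeed, in each of $k$ orthonormal coordinates on the range of $\mathbf{Q}$ one completes the square:

$$t(\mu+\sigma g)^2-\frac{g^2}{2}=\frac{t\mu^2}{\gamma}-\frac\gamma2\Big(g-\frac{2t\sigma\mu}{\gamma}\Big)^2 .$$

By (6) and Lemma 1, for every signal,

$$\mathbb{E}\,e^{tT}=F(\|\mathbf{x}_\perp\|^2),\qquad\text{where}\quad F(s)=\gamma^{-k/2}\,\mathbb{E}\,e^{tsZ/\gamma}.$$

The function $F$ is a mixture of exponentials, so it is convex for either sign of $t$.

Now draw a random signal $\boldsymbol{\xi}\sim\mathcal{N}(\mathbf{0},(v-\sigma^2)\mathbf{I})$ independently of $\mathbf{A}$ and $\mathbf{w}$. The definition of $v$ gives $\mathbb{E}\|\boldsymbol{\xi}_\perp\|^2=\|\mathbf{x}_\perp\|^2$. By Jensen's inequality,

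$$F(\|\mathbf{x}_\perp\|^2)\le\mathbb{E}\,F(\|\boldsymbol{\xi}_\perp\|^2)=\mathbb{E}\,e^{t\|\mathbf{Q}(\boldsymbol{\xi}+\mathbf{w})\|^2}=(1-2tv)^{-k/2}.$$

The first equality comes from conditioning on $\boldsymbol{\xi}$. The second is (6) with zero signal and noise $\boldsymbol{\xi}+\mathbf{w}\sim\mathcal{N}(\mathbf{0},v\mathbf{I})$. This proves (1).

For $a>0$, the choice $2tv=1-1/a$ gives $\mathbb{E}\,e^{tT}\le a^{k/2}$. Apply Markov's inequality to $e^{tT}$. With $a=\beta$ we have $t>0$, and the probability in (4) is at most

$$\beta^{k/2}e^{-(\beta-1)k/2}=e^{-kh(\beta)}.$$

With $a=\alpha$ we have $t<0$, and the probability in (5) is at most

$$\alpha^{(m-r)/2}e^{(1/\alpha-1)(\alpha m-r)/2}=e^{-mh(\alpha)-rh(1/\alpha)}\le e^{-mh(\alpha)}.\qquad∎$$

*Proof of Theorem 1.* Take $\sigma=0$, so that the residual is $T=\|(\mathbf{I}-\mathbf{P})\mathbf{B}\mathbf{x}_\perp\|^2$. We may assume $\mathbf{x}_\perp\ne\mathbf{0}$. The lower bound is trivial if $\alpha m\le r$. Otherwise it fails with probability at most $e^{-mh(\alpha)}$ by (5), since $v\ge\|\mathbf{x}_\perp\|^2/n$.

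For the upper bound, $T\le\|\mathbf{B}\mathbf{x}_\perp\|^2$, and the right side is the statistic for the signal $\mathbf{x}_\perp$ and the subspace $\{\mathbf{0}\}$. By (4) with $r=0$, it exceeds $\beta m\|\mathbf{x}_\perp\|^2/n$ with probability at most $e^{-mh(\beta)}$. ∎

*Proof of Theorem 2.* If $\mathbf{x}\in S$, then $v=\sigma^2$, and (4) with $\beta=e$ is the false alarm bound. If (2) holds, then

$$(\alpha m-r)v\ \ge\ d_1m\,\|\mathbf{x}_\perp\|^2/n\ \ge\ e\sigma^2k=\eta,$$

so (5) gives $\mathbb{P}(T\le\eta)\le e^{-mh(\alpha)}\le e^{-c_3m}$. ∎

*Remark.* The constants in [1, Corollary 1] are unspecified, and we have supplied explicit ones. For any other constants for which that corollary is valid, the bound (3) follows from (6) and the conditioning step of [1]. Under the energy condition of [1], the corollary gives $\|\mathbf{Qx}\|^2\ge(4e+2)\sigma^2k$ except with probability at most $c_2e^{-c_3m}$. For such $\mathbf{A}$, take $t=-(e+1)/(2e\sigma^2)$ in (6), so that $\gamma=(2e+1)/e$. Markov's inequality gives

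$$\mathbb{P}(T\le\eta\mid\mathbf{A})\le e^{(e+1)k/2}\,\gamma^{-k/2}\,e^{-(e+1)k}=e^{-c_5k}.$$

## 6. REFERENCES

[1] M. Azizyan and A. Singh, "Subspace detection of high-dimensional vectors using compressive sampling," in *IEEE Statistical Signal Processing Workshop*, 2012.

[2] L. Balzano, B. Recht, and R. Nowak, "High-dimensional matched subspace detection when data are missing," in *ISIT*, 2010. arXiv:1002.0852.

[3] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Structures & Algorithms*, vol. 22, pp. 60–65, 2003.

[4] P. Pakrooh, A. Pezeshki, L. L. Scharf, D. Cochran, and S. D. Howard, "Analysis of Fisher information and the Cramér–Rao bound for nonlinear parameter estimation after compressed sensing," arXiv:1504.01081, 2015.

[5] R. P. Browne and J. L. Andrews, "Statistical inference for sketching algorithms," arXiv:2306.03593, 2023.

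[6] J. A. Tropp, "A comparison principle for functions of a uniformly random subspace," arXiv:1102.0534, 2011.
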